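# The complexity of reaching the criticality threshold: forward-backward fixed points at stepsize 1/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nonsmooth term of a composite cost is nonconvex, the forward-backward operator has fixed points for every stepsize $\gamma\le 1/L_f$, but the standard complexity bound for finding one requires $\gamma<1/L_f$. We show that the missing endpoint is a computational barrier. For least squares with binary constraints or an $\ell_0$ penalty, a fixed point can be found in polynomial time for every fixed ratio $\gamma L_f<1$; finding one is PLS-complete for $\gamma L_f=1$; and deciding whether one exists is NP-complete for every fixed ratio above $1$. Hardness at the endpoint holds for an inverse polynomial tolerance on the residual, for almost perfectly conditioned quadratics, and for a broad class of separable terms whose proximal mapping has a jump. The main step is that equilibria of threshold networks are PLS-hard to find even when the weight matrix is positive semidefinite. As a consequence, finding a local minimizer of a strictly concave quadratic on the unit cube is PLS-complete.

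## 1. Introduction

We consider the problem

$$
\operatorname*{minimize}_{x=(x_1,\dots,x_m)\in\mathbb R^{n}}\ \varphi(x)=f(x)+g(x),\qquad f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\quad g(x)=\sum_{i=1}^m h(x_i),\tag{1.1}
$$

where $x_i\in\mathbb R^d$ and $n=md$. The input consists of a rational matrix $A\succ0$ and a rational vector $b$, and we write $L_f=\|A\|$. The function $h$ and a rational stepsize $\gamma>0$ are fixed and satisfy the following requirements.

**Assumption I** (Basic assumption).

1. $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed, bounded below and semialgebraic;
2. at some rational point $u_\star$, the set $\operatorname{prox}_{\gamma h}(u_\star)$ consists of exactly two points $z_0,z_1$, both rational.

For instance, $\gamma h$ may be the indicator $\delta_{\{0,1\}}$, the penalty $\frac12\|\cdot\|_0$, or $|\cdot|^{1/2}$. In these cases $z_0=0$, $z_1=1$, and $u_\star=\frac12,1,\frac32$ respectively. Sparsity constraints on each block are also covered.

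Forward-backward splitting (FBS) seeks a fixed point of $T_\gamma=\operatorname{prox}_{\gamma g}\circ(\mathrm{id}-\gamma\nabla f)$. Themelis, Stella and Patrinos [18] call such points *$\gamma$-critical*, generalizing the $L$-stationarity of Beck and Eldar [3]; see [11] for a recent comparison with other stationarity notions. They grade a point by its *criticality threshold* $\Gamma(x)$, the supremum of the stepsizes for which it is fixed. The larger the threshold, the stronger the optimality condition, and every global minimizer satisfies $\Gamma(x)\ge1/L_f$ [18, Prop. 3.5].

The algorithms stop just short of this value. The analyses of FBS [2, 3] and of the linesearch method ZeroFPR [18] assume $\gamma<1/L_f$, and sufficient decrease gives a residual of at most $\varepsilon$ within

$$
\frac{2\,(\varphi(x^0)-\inf\varphi)}{\gamma\,(1-\gamma L_f)\,\varepsilon^2}\tag{1.2}
$$

steps. A point with $\Gamma(x)\ge1/L_f$ always exists, and one proximal evaluation certifies it. *Can such a point be found efficiently?*

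The closest results come from the theory of local search. Fearnley, Goldberg, Hollender and Savani showed that finding fixed points of projected gradient descent is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [5], even for indefinite quadratics on a box [6]. Their hardness necessarily involves a superpolynomially small tolerance. Ahmadi and Zhang [1] proved that finding a local minimizer of a general quadratic on a polytope is NP-hard. Schäffer and Yannakakis [15] proved PLS-completeness for stable states of symmetric threshold networks with zero diagonal.

In our question the role of the weight matrix is played by $I-\gamma A$, which is positive semidefinite when $\gamma L_f\le1$. A nonzero matrix of this kind cannot have zero diagonal, and adding a diagonal to a given network creates spurious stable states. A different construction is therefore needed.

### 1.1. Contributions

We show that the answer is negative, unless every problem in PLS can be solved in polynomial time.

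- For binary constraints and for the $\ell_0$ penalty we classify every ratio $\gamma L_f$ (Theorem 5.3):

| $\gamma L_f<1$ | $\gamma L_f=1$ | $\gamma L_f>1$ |
|---|---|---|
| a $\gamma$-critical point can be found in polynomial time | one exists, and finding one is PLS-complete | existence is NP-complete |

- Both hardness results hold for every $h$ as in Assumption I, with tolerance $n^{-\alpha}$ for any $\alpha>0$ and initial gap at most $1$ (Theorem 5.2). In (1.2), only the factor $1/(1-\gamma L_f)$ then fails to be polynomial. The endpoint is also PLS-complete for the cardinality constraint of [3] (Corollary 5.4).
- We prove PLS-hardness for positive semidefinite networks (Theorem 4.4), and deduce it for local minimization of a strictly concave quadratic on the cube (Corollary 4.5). To the best of our knowledge, neither was known.

### 1.2. Organization of the paper

Section 2 collects notation and known facts. Section 3 contains the upper bounds. Section 4, the core of the paper, treats positive semidefinite networks, and Section 5 embeds them in problem (1.1). One proof is deferred to the appendix.

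## 2. Preliminaries

### 2.1. Notation

The *residual* of $x$ is $\operatorname{res}(x)=\gamma^{-1}\operatorname{dist}(x,T_\gamma(x))$. Since $g$ is bounded below, the conditions $x\in T_\gamma(x)$, $\operatorname{res}(x)=0$ and $\Gamma(x)\ge\gamma$ are equivalent [18, Thm. 3.4].

The mapping $\operatorname{prox}_{\gamma h}$ is nonempty-valued, locally bounded, outer semicontinuous and monotone [14]. We use three standard facts of semialgebraic geometry [4]:

- a semialgebraic set-valued mapping has a semialgebraic selection;
- a semialgebraic function of one variable is continuous off a finite set;
- if such a function $\rho\ge0$ tends to $0$ as $t\downarrow0$, then $\rho(t)\le t^p$ for some $p>0$ and all small $t$.

### 2.2. Forward-backward iterations

The forward-backward envelope is

$$
\varphi_\gamma(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2+g(z)\Big\},
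$$

and $T_\gamma(x)$ is the set of minimizers. By [18, Prop. 4.3],

$$
\varphi(\bar x)+\tfrac{1-\gamma L_f}{2\gamma}\|x-\bar x\|^2\le\varphi_\gamma(x)\le\varphi(x)\qquad\text{for all }\bar x\in T_\gamma(x).\tag{2.1}
$$

The second inequality is strict unless $x\in T_\gamma(x)$.

### 2.3. Local search

A problem in PLS [9] has candidate solutions of polynomial length. In polynomial time one can produce an initial candidate, evaluate an integer cost, and find a better neighbor if there is one. The task is to find a candidate with no better neighbor.

In *Local Max-Cut* one is given a graph with positive integer edge weights, written in binary, and seeks a cut that cannot be improved by moving one vertex. This problem is PLS-complete [15]. A search problem is *PLS-hard* if instances of Local Max-Cut can be mapped to it, and its solutions mapped back, in polynomial time.

## 3. Critical points for stepsizes up to $1/L_f$

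Below the endpoint, exact critical points are found in a number of steps that depends only on $n$ and $\gamma L_f$. For the $\ell_0$ penalty we combine the least-squares step of hard thresholding pursuit [7] with a count of support changes in the spirit of [12].

**Proposition 3.1** (Exact criticality below the endpoint). *Let $\theta=\gamma L_f<1$, and let $g=\delta_{\{0,1\}^n}$ or $g=\lambda\|\cdot\|_0$ with $\lambda>0$ rational. A $\gamma$-critical point can be found with at most $2+n/(1-\theta)$ evaluations of $T_\gamma$ and as many solutions of principal subsystems of $Ax=b$.*

*Proof.* In the binary case, run FBS from any $x^0\in\{0,1\}^n$. Convexity of $f$ and (2.1) give $\varphi(x^1)\le\varphi_\gamma(x^0)\le\inf\varphi+n/(2\gamma)$. Every later step that moves the iterate decreases $\varphi$ by at least $(1-\theta)/(2\gamma)$.

In the $\ell_0$ case, let $x_I$ denote the minimizer of $f$ among vectors vanishing outside the index set $I$. Start from $x=A^{-1}b$, so that $\varphi(x)\le\inf\varphi+n\lambda$. Select $\bar x\in T_\gamma(x)$, stop if $\bar x=x$, and otherwise replace $x$ by $x_{\operatorname{supp}\bar x}$, whose cost is at most $\varphi(\bar x)$.

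The gradient vanishes on the support of every iterate. Hence $\Delta=\bar x-x$ is nonzero only at indices that enter or leave the support, and

$$
\varphi(\bar x)-\varphi(x)\le\sum_i\Big[\nabla_if(x)\Delta_i+\tfrac{\theta}{2\gamma}\Delta_i^2+\lambda\big(\|\bar x_i\|_0-\|x_i\|_0\big)\Big].
$$

A leaving index has $\nabla_if(x)=0$ and $\Delta_i^2\le2\gamma\lambda$. An entering index has $\Delta_i=-\gamma\nabla_if(x)$ and $\Delta_i^2\ge2\gamma\lambda$. Either contributes at most $-(1-\theta)\lambda$, so there are at most $n/(1-\theta)$ replacements. ∎

**Proposition 3.2** (Membership in PLS and NP). *Let $g$ be $\delta_{\{0,1\}^n}$, $\lambda\|\cdot\|_0$, or the indicator of $\{\|x\|_0\le k\}$. Deciding whether a $\gamma$-critical point exists is in NP. If $\gamma L_f\le1$, finding one is in PLS.*

*Proof.* Take as candidates the binary vectors in the first case, and the points $x_I$ in the others, with $|I|\le k$ in the last. Every $\gamma$-critical point is a candidate, and criticality can be tested in polynomial time. This proves the first claim.

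Let $\gamma L_f\le1$. If a candidate $x$ is not $\gamma$-critical, any $\bar x\in T_\gamma(x)$ satisfies $\varphi(\bar x)<\varphi(x)$ by (2.1). We take $\bar x$, respectively $x_{\operatorname{supp}\bar x}$, as its neighbor. The costs are rationals of polynomial length, so scaling and rounding makes them integers while preserving strict inequalities. ∎

## 4. Positive semidefinite networks

**Definition 4.1** (Networks and equilibria). A *network* is a rational quadratic function $\Psi(s)=\frac12\langle s,Ws\rangle+\langle c,s\rangle$, with $W$ symmetric, in which each variable (or *node*) is declared *binary* or *continuous*. A *state* assigns values in $\{0,1\}$ to binary nodes and in $[0,1]$ to continuous ones. The *field* and *degree* of node $i$ are

$$
F_i(s)=(Ws+c)_i,\qquad D_i=\sum_j|W_{ij}|.
$$

A state is an *$\varepsilon$-equilibrium* if, for all $i$,

$$
F_i(s)>\varepsilon D_i\ \Rightarrow\ s_i=1,\qquad\quad F_i(s)<-\varepsilon D_i\ \Rightarrow\ s_i=0.
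$$

A network is *binary* if all its nodes are. A state of a binary network is a *strict equilibrium* if $(2s_i-1)F_i(s)>0$ for all $i$.

### 4.1. Overview

A positive diagonal entry makes a node reluctant to change its value. We will make $W$ positive semidefinite while keeping this reluctance to an inverse polynomial fraction of each degree. We therefore need a hard problem that tolerates errors of that size.

The classical reductions [10, 15] keep a spare copy of the solution, which is overwritten by a signal exponentially weaker than the other weights acting on it. Such a signal would be lost here. We retain the spare copy, but pass an improvement through a chain of stages whose weights differ only by polynomial factors. Two improvements at one precision produce one at the next coarser precision, a halving reminiscent of the self-reduction of PLS in [8].

Hardness of approximate equilibria is known for congestion games [17], where a player's delays may vary by exponential factors. On the other hand, local search is easy when the tolerance is relative to the total cost [13].

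Throughout the section, "polynomial" refers to the size of a given instance of Local Max-Cut.

### 4.2. Slowly varying weights

Consider a function $\Phi(s)=\sum_Cw_C\,C(s)$ of binary variables, where each $C$ is a conjunction of literals and $w_C>0$. We write $i\in C$ if $s_i$ occurs in $C$, and set $d_i=\sum_{C\ni i}w_C$. A *local maximizer* is an assignment that no single flip improves.

**Lemma 4.2** (Local search with large relative gains). *One can construct in polynomial time such a function $\Phi$, with one to four variables per conjunction and all $d_i>0$, and a polynomially bounded integer $M$, such that*

1. *every local maximizer of $\Phi$ contains a locally maximal cut among its coordinates;*
2. *whenever flipping $s_i$ increases $\Phi$, it does so by at least $d_i/M$.*

*Proof.* Encode cuts by $r\in\{0,1\}^\nu$, and let $V(r)<2^H$ be the cut weight. For $\ell=1,\dots,H$ put $V_\ell=\lfloor2^{\ell-H}V\rfloor$. Then

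$$
V_1\in\{0,1\},\qquad V_\ell=\lfloor V_{\ell+1}/2\rfloor,\qquad V_H=V.
$$

Let $S(r)$ be obtained by moving the first vertex that improves the cut, with $S(r)=r$ if there is none.

Iterated addition and comparison of integers have circuits of fan-in two and logarithmic depth, constructible in polynomial time [19, Ch. 1]. Hence so do $S$ and the tests $V_\ell(u)>V_\ell(r)$.

*Variables.* There are stages $q=1,\dots,2H$. Put $\ell(q)=\lceil q/2\rceil$ and $q^+=\min\{q+2,2H\}$, and let $r^0$ be a constant cut. Stage $q$ has a cut $r^q$, a flag $\beta_q$, and one variable for each gate of the following two circuits of logarithmic depth.

- The *proposer* reads $r^{q^+}$ and computes $S(r^{q^+})$. Its $\nu$ output gates form a vector $u^q$.
- The *tester* reads only $u^q$ and $r^{q-1}$, and decides whether $V_{\ell(q)}(u^q)>V_{\ell(q)}(r^{q-1})$.

A gate is *correct* if its variable equals its operation applied to its input variables. Let $\mu_G$ be the number of directed paths that start at gate $G$ within its stage, so that

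$$
\mu_G=1+\sum_{G'\text{ reads }G}\mu_{G'}.\tag{4.1}
$$

Since the fan-in is two and the depth logarithmic, there is a polynomially bounded integer $P$ with $\sum_G\mu_G\le P$ in every stage. In particular, a stage has at most $P$ gates and $\nu\le P$. Put $K=8P$.

*Constraints.* Let $\Phi$ be the total weight of the satisfied constraints, where stage $q$ contributes the following.

| | Constraint | Weight |
|---|---|---|
| (a) | "$\beta_q=0$ or $G$ is correct", for each tester gate $G$; and "$\beta_q=0$ or the tester's output is $1$" | $K^{2-3q}$ each |
| (b) | "$\beta_q=1$" | $K^{1-3q}$ |
| (c) | "$r^q_j=\beta_qu^q_j+(1-\beta_q)r^{q-1}_j$", for each $j$ | $K^{-3q}$ each |
| (d) | "$G$ is correct", for each gate $G$ of the stage | $\mu_GK^{-7-3q}$ |

Each constraint involves at most four variables, so it is a sum of at most 16 conjunctions.

*Proof of 1.* Fix a local maximizer. Besides its own constraint (c), the variable $r^q_j$ occurs only in constraints (a) and (c) of stage $q+1$ and in constraints (d) of stages $q-2,\dots,q+1$. These occurrences weigh at most $6PK^{-1-3q}<K^{-3q}$ in total. Hence all constraints (c) hold.

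Suppose that $\beta_q=1$. If a constraint (a) of stage $q$ failed, resetting $\beta_q$ would gain at least $(K^2-K-\nu)K^{-3q}>0$. The tester is therefore correct and outputs $1$, so

$$
\beta_q=1\ \Rightarrow\ V_{\ell(q)}(r^q)>V_{\ell(q)}(r^{q-1}).\tag{4.2}
$$

Suppose that $\beta_q=0$. Flipping a gate of stage $q$ then affects only constraints (d), and by (4.1) flipping an incorrect gate is an improvement. So all gates of the stage are correct. If the tester's output were $1$, raising $\beta_q$ would violate no constraint (a) and would gain at least $(K-\nu)K^{-3q}>0$. Therefore

$$
\beta_q=0\ \Rightarrow\ r^q=r^{q-1}\ \text{ and }\ V_{\ell(q)}(S(r^{q^+}))\le V_{\ell(q)}(r^q).\tag{4.3}
$$

In particular, $V(r^q)$ is nondecreasing in $q$.

Assume now that $r^{2H}$ is not a locally maximal cut. We show by backward induction that $\beta_q=1$ for all $q$. By (4.3), it suffices to verify that $V_{\ell(q)}(S(r^{q^+}))>V_{\ell(q)}(r^q)$.

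- For $q=2H$, this is the assumption.
- For odd $q$, it follows from (4.2) at stage $q+1$, because $\ell(q+1)=\ell(q)$ and $V(S(r^{q^+}))\ge V(r^{q+1})$.
- For even $q<2H$, (4.2) at stages $q+1$ and $q+2$ gives $V_{\ell(q)+1}(r^{q+2})\ge V_{\ell(q)+1}(r^q)+2$. Hence $V_{\ell(q)}(r^{q+2})>V_{\ell(q)}(r^q)$, and $S$ does not decrease $V$.

Thus $\beta_1=\beta_2=1$, and (4.2) gives $V_1(r^2)\ge2$, a contradiction.

*Proof of 2.* The constraints containing a given variable of stage $q$ have weights that are integer multiples of $K^{-10-3q}$, with sum at most $K^{3-3q}$. So $M=16K^{13}$ suffices. ∎

### 4.3. Pairwise interactions

A conjunction of $k$ literals equals $\max_{t\in[0,1]}t\,(1-k+\text{sum of the literals})$. When exactly one literal is false, $t$ is undetermined, and a bad choice hides improving flips. We add a weakly coupled circuit that identifies the improving flips and breaks these ties in favor of one of them.

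**Lemma 4.3** (Tie-breaking). *One can construct in polynomial time a network and $\varepsilon_1>0$, with $1/\varepsilon_1$ polynomially bounded, such that every $\varepsilon_1$-equilibrium yields a locally maximal cut. The network has zero diagonal, positive degrees, and zero weight between any two binary nodes.*

*Proof.* Take $\Phi$ and $M$ from Lemma 4.2, and put $\kappa=1/(100M)$ and $\varepsilon_1=\kappa^4$. For $i\in C$, let $l_{C,i}(t)$ be $t$ or $1-t$ according to the literal, and let $\sigma_{C,i}=\pm1$ be its slope. Put $\delta_{C,i}=2^{k-1}\kappa^3$ if $i$ is the $k$-th smallest index in $C$.

The network has binary nodes $s_i$ and continuous nodes $t_C$, $o_{C,i}$ and $y_i$:

$$
\begin{aligned}
\Psi={}&\sum_Cw_C\,t_C\Big(1-|C|+\sum_{i\in C}l_{C,i}\big(s_i+\delta_{C,i}(y_i-s_i)\big)\Big)\\
&+\kappa\sum_C\sum_{i\in C}w_C\,o_{C,i}\Big(\tfrac32-|C|+\sum_{j\in C\setminus\{i\}}l_{C,j}(s_j)\Big)\\
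&+\kappa^2\sum_iy_i\Big(\sum_{C\ni i}\sigma_{C,i}w_C\,o_{C,i}+50\kappa d_i(2s_i-1)\Big).
\end{aligned}
$$

The structural claims follow by inspection. The degrees of $t_C$ and $o_{C,i}$ are at most $4w_C$, and those of $s_i$ and $y_i$ are at most $4d_i$. The corresponding tolerances are thus at most $4\kappa^4w_C$ and $4\kappa^4d_i$. Fix an $\varepsilon_1$-equilibrium.

*The nodes $o_{C,i}$.* The bracket in the second line equals $\frac12$ if all literals of $C$ other than that of $s_i$ are true, and is at most $-\frac12$ otherwise. The third line contributes at most $\kappa^2w_C$ in absolute value to the field. Hence

$$
o_{C,i}=\prod_{j\in C\setminus\{i\}}l_{C,j}(s_j).
$$

Put $G_i=\sum_{C\ni i}\sigma_{C,i}w_Co_{C,i}$. Flipping $s_i$ changes $\Phi$ by $(1-2s_i)G_i$. By Lemma 4.2, this number is either nonpositive or at least $100\kappa d_i$. Let $\mathcal I$ be the set of indices for which it is positive.

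*The nodes $y_i$.* The field of $y_i$, multiplied by $1-2s_i$, is within $8\kappa^3d_i$ of

$$
\kappa^2\big((1-2s_i)G_i-50\kappa d_i\big).
$$

This product is therefore at least $42\kappa^3d_i$ for $i\in\mathcal I$, and at most $-42\kappa^3d_i$ otherwise. Hence $y_i=1-s_i$ for $i\in\mathcal I$, and $y_i=s_i$ otherwise.

*The nodes $t_C$.* Suppose that $\mathcal I\neq\emptyset$, and let $i=\max\mathcal I$. For $C\ni i$, let $k$ be the number of false literals of $C$ other than that of $s_i$. The field of $t_C$ is

$$
w_C\big(l_{C,i}(s_i)+\xi-k\big),\qquad\text{where}\quad\xi=\sum_{j\in C\cap\mathcal I}\delta_{C,j}\big(1-2l_{C,j}(s_j)\big).
$$

In absolute value, the term $j=i$ exceeds the sum of the others by at least $\kappa^3$, and $|\xi|\le15\kappa^3$. So $l_{C,i}(s_i)+\xi\in[\kappa^3,1-\kappa^3]$. It follows that $t_C=1$ if $k=0$ and $t_C=0$ otherwise, that is, $t_C=o_{C,i}$.

*The node $s_i$.* Its field now differs from $G_i$ by at most $(8\kappa^3+3\kappa+100\kappa^3)d_i\le4\kappa d_i$. Multiplied by $1-2s_i$, the field is at least $96\kappa d_i$, which violates the equilibrium condition.

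Hence $\mathcal I=\emptyset$, and $s$ is a local maximizer of $\Phi$. ∎

### 4.4. Convexification

Every interaction in Lemma 4.3 involves a continuous node, so nearly all the diagonal needed for semidefiniteness can be placed on those nodes. We then write each of them in unary and cancel the added diagonal with a linear term.

**Theorem 4.4** (Hardness of semidefinite networks). *One can construct in polynomial time a binary network with integer data and $\varepsilon\in(0,\frac12)$, with $1/\varepsilon$ polynomially bounded, such that*

1. *$W$ is positive semidefinite with positive diagonal;*
2. *every $\varepsilon$-equilibrium yields a locally maximal cut;*
3. *a strict equilibrium exists.*

*Proof.* Denote the matrix, linear term, fields and degrees of the network of Lemma 4.3 by $J$, $c'$, $F'_a$ and $D'_a$. Let $R=\lceil3/\varepsilon_1\rceil$, $N=R^2$ and $\varepsilon=1/R^2$. Let $\Lambda$ be the diagonal matrix with entries

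$$
\lambda_a=D'_a/R\quad(a\text{ binary}),\qquad\quad\lambda_a=RD'_a\quad(a\text{ continuous}).
$$

Then $J+\Lambda\succeq0$. To see this, apply $2|z_az_b|\le z_a^2/R+Rz_b^2$ to each interaction with $a$ binary and $b$ continuous, and $2|z_az_b|\le z_a^2+z_b^2$ to the others.

Keep each binary node as $z_a=s_a$. Replace each continuous node by the average $z_a=\frac1N\sum_{k=1}^Ns_{a,k}$ of $N$ new binary nodes. Writing this as $z=Es$, define

$$
W=E^\top(J+\Lambda)E,\qquad c_a=c'_a,\qquad c_{a,k}=\tfrac1N\big(c'_a-\lambda_ak/N\big).
$$

Claim 1 follows. The new fields and degrees satisfy

$$
\begin{aligned}
F_a&=F'_a(z)+\lambda_az_a,&D_a&\le2D'_a,\\
NF_{a,k}&=F'_a(z)+\lambda_a(z_a-k/N),\qquad&ND_{a,k}&\le2RD'_a.
\end{aligned}
$$

Let $s$ be an $\varepsilon$-equilibrium. For claim 2 it suffices to show that $z=Es$ is a $(3/R)$-equilibrium of the old network. At binary nodes this follows from $|F_a-F'_a(z)|\le D'_a/R$.

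Let $a$ be continuous, and let $j=Nz_a$ be the number of ones among the $s_{a,k}$. Note that $\varepsilon ND_{a,k}\le2D'_a/R$ and $\lambda_a/N=D'_a/R$.

- Suppose that $F'_a(z)>3D'_a/R$ and $j<N$. Some $k\le j+1$ has $s_{a,k}=0$, while $NF_{a,k}\ge F'_a(z)-D'_a/R>2D'_a/R$. This is impossible.
- Suppose that $F'_a(z)<-3D'_a/R$ and $j>0$. Some $k\ge j$ has $s_{a,k}=1$, while $NF_{a,k}\le F'_a(z)<-2D'_a/R$. This too is impossible.

For claim 3, let $s$ maximize $\Psi$ over all states. Comparison with a single flip gives $(2s_i-1)F_i(s)\ge W_{ii}/2>0$.

Finally, multiplying $W$ and $c$ by a common denominator preserves all three claims. ∎

**Corollary 4.5** (Concave quadratic programming). *Finding a local minimizer of a strictly concave rational quadratic on $[0,1]^m$ is PLS-complete.*

*Proof.* With the data of Theorem 4.4, the function $-\Psi(s)-\frac\varepsilon2\sum_iD_is_i^2$ is strictly concave, so its local minimizers are vertices. At such a vertex, $F_i(s)+\varepsilon D_is_i$ is nonnegative if $s_i=1$ and nonpositive if $s_i=0$. The vertex is therefore an $\varepsilon$-equilibrium, which proves hardness.

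For membership, consider a vertex that no adjacent vertex improves. By strict concavity, the derivative along each edge leaving it is positive. It is thus a local minimizer. ∎

## 5. Complexity of criticality

### 5.1. Embedding a network in a proximal jump

Let $e=z_1-z_0$, and define $\pi:\mathbb R^n\to\mathbb R^m$ by $\pi(x)_i=\langle x_i-z_0,e\rangle/\|e\|^2$. Given a binary network $\Psi$ with $m$ nodes and a number $\eta>0$, define $f$, up to an additive constant, by

$$
\gamma f(x)=\tfrac12\sum_i\|x_i-u_\star\|^2-\eta\|e\|^2\,\Psi(\pi(x)).\tag{5.1}
$$

Then

$$
I-\gamma A=\eta\,W\otimes\frac{ee^\top}{\|e\|^2},\qquad\quad\big(x-\gamma\nabla f(x)\big)_i=u_\star+\eta F_i(\pi(x))\,e.\tag{5.2}
$$

For small $\eta$ the forward step lands next to the jump, and the backward step reads the sign of the field.

**Lemma 5.1** (Embedding). *Let the network have integer data, let $\varepsilon\in(0,\frac12)$ be rational, and put $\varepsilon'=\varepsilon\|e\|/(2\gamma)$. One can compute in polynomial time $\eta_0>0$ such that the following hold for all $\eta\in(0,\eta_0]$.*

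1. *If $\operatorname{res}(x)\le\varepsilon'$, then rounding $\pi(x)$ gives an $\varepsilon$-equilibrium.*
2. *If $s$ is a strict equilibrium, then $(z_{s_1},\dots,z_{s_m})$ has residual at most $\varepsilon'$, and a $\gamma$-critical point exists.*
3. *$A\succ0$, and $x^0=(z_0,\dots,z_0)$ satisfies $\varphi(x^0)\le\inf\varphi+1$.*

*Proof.* Put

$$
B=(1+\|e\|)\max_i(1+D_i+|c_i|),\qquad C_h=\|e\|+2\|u_\star-z_0\|+\sqrt{2\gamma(h(z_0)-\inf h)},
$$

and $U=2(1+C_h)\eta B$. The function

$$
\rho(t)=\sup\big\{\operatorname{dist}(z,\{z_0,z_1\}):z\in\operatorname{prox}_{\gamma h}(u),\ \|u-u_\star\|\le t\big\}
$$

is semialgebraic and tends to $0$ with $t$. Hence $\rho(t)\le t^p$ for some $p>0$ and all small $t$. Fix a semialgebraic selection $\zeta(\tau)\in\operatorname{prox}_{\gamma h}(u_\star+\tau e)$. It is continuous on $0<|\tau|\le\tau_0$ for some $\tau_0>0$. We require

$$
\eta B\le\tfrac14,\qquad U\le\tau_0\|e\|,\qquad\rho(U)\le\frac{\varepsilon\|e\|}{2mB}.
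$$

Since $h$ and $\gamma$ are fixed, these conditions hold below an explicit $\eta_0$ of polynomial length.

Monotonicity of $\operatorname{prox}_{\gamma h}$ shows that every $z\in\operatorname{prox}_{\gamma h}(u_\star+\tau e)$ satisfies $\langle z-z_1,e\rangle\ge0$ if $\tau>0$, and $\langle z-z_0,e\rangle\le0$ if $\tau<0$. Thus, when $|\tau|\,\|e\|\le U$,

$$
\tau>0\ \Rightarrow\ \|z-z_1\|\le\rho(U),\qquad\quad\tau<0\ \Rightarrow\ \|z-z_0\|\le\rho(U).\tag{5.3}
$$

*Proof of 1.* Let $u=x-\gamma\nabla f(x)$, and take $\bar x\in T_\gamma(x)$ with $\|x-\bar x\|\le\varepsilon\|e\|/2$. Comparing $\bar x_i$ with $z_0$ in the proximal problem gives

$$
\|\bar x_i-u_i\|^2\le\|z_0-u_i\|^2+2\gamma(h(z_0)-\inf h).
$$

Together with (5.2), this yields

$$
\|x_i-z_0\|\le C_h+2\|u_i-u_\star\|,\qquad\|u_i-u_\star\|\le\eta B\big(1+\max_j\|x_j-z_0\|\big).\tag{5.4}
$$

As $\eta B\le\frac14$, we obtain $\|u_i-u_\star\|\le U$ for all $i$. Each $\bar x_i$ is therefore within $\rho(U)$ of $z_{s_i}$ for a unique $s_i\in\{0,1\}$, and $\|\pi(x)-s\|_\infty\le\varepsilon$.

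If $F_i(s)>\varepsilon D_i$, then $F_i(\pi(x))>0$, and (5.3) gives $s_i=1$. The other sign is symmetric.

*Proof of 2.* By integrality, $(2s_i-1)F_i(s)\ge1$. On the box

$$
\Omega=\{\tau\in\mathbb R^m:\|\tau-\eta F(s)\|_\infty\le\eta/2\},
$$

each $\tau_i$ has the sign of $2s_i-1$ and satisfies $|\tau_i|\,\|e\|\le U$. Hence $x(\tau)=(\zeta(\tau_i))_i$ is continuous on $\Omega$, and by (5.3) its $i$-th block is within $\rho(U)$ of $z_{s_i}$. Taking $\tau=\eta F(s)$ gives the bound on the residual.

Moreover, $\|F(\pi(x(\tau)))-F(s)\|_\infty\le B\rho(U)/\|e\|\le\frac12$. So $\tau\mapsto\eta F(\pi(x(\tau)))$ maps $\Omega$ into itself. By Brouwer's theorem it has a fixed point $\tau$, and $x(\tau)$ is $\gamma$-critical by (5.2).

*Proof of 3.* We have $\|I-\gamma A\|\le\eta B\le\frac14$, so $A\succ0$. Let $\mathcal E(x)$ be the excess of $\sum_i\big(\gamma h(x_i)+\frac12\|x_i-u_\star\|^2\big)$ over its minimum, which is attained at $x^0$. Since $h$ is bounded below, $\|x-x^0\|^2\le4\mathcal E(x)+C'm$ for a constant $C'$. Therefore

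$$
\gamma\big(\varphi(x)-\varphi(x^0)\big)\ge\mathcal E(x)-\eta B\big(m+\|x-x^0\|^2\big)\ge-\eta B(1+C')m.
$$

It remains to decrease $\eta_0$ accordingly. ∎

### 5.2. Hardness results

Beyond the endpoint, $W$ may have negative diagonal entries. Existence of exact equilibria is then known to be NP-complete (see [16]). We include a short reduction with the margins that we need.

**Theorem 5.2** (Hardness at and beyond $1/L_f$). *Suppose that Assumption I holds, and fix $\alpha>0$.*

1. *On instances of (1.1) with $\gamma L_f=1$, finding $x$ with $\operatorname{res}(x)\le n^{-\alpha}$ is PLS-hard.*
2. *For every $\theta>1$, on instances with $\gamma L_f\le\theta$, it is NP-hard to distinguish those having a $\gamma$-critical point from those with $\operatorname{res}(x)>n^{-\alpha}$ for all $x$.*

*Both claims remain true if $\|I-\gamma A\|\le2^{-n}$ and a point $x^0$ with $\varphi(x^0)\le\inf\varphi+1$ is supplied.*

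*Proof.* For claim 1, take the network and the tolerance $\varepsilon$ of Theorem 4.4. Append at least one isolated node, with a zero row and $c_i=1$, and enough such nodes that $n^{-\alpha}\le\varepsilon'$. Polynomially many suffice. The matrix $W$ is now positive semidefinite and singular, so the instance (5.1) has $\gamma L_f=1$ by (5.2).

By Lemma 5.1(1), every point with residual at most $n^{-\alpha}$ yields a locally maximal cut. Rational points of polynomial length with this residual exist: apply Lemma 5.1(2) with a smaller tolerance, decreasing $\eta$ accordingly.

For claim 2, take a 3-CNF formula with $N$ clauses, and let $k_C(s)$ be the number of true literals in clause $C$, an affine function of $s$. Consider the binary network

$$
\Psi(s,t)=\sum_C\big[t_C(2k_C(s)+1)-t_C^2\big]+(2N+1)\sum_i(s_i^2-s_i).
$$

The node $t_C$ has field $2k_C(s)+1-2t_C$ and degree at most $8$. If $k_C(s)=0$, neither value of $t_C$ is allowed in a $\frac19$-equilibrium. Conversely, a satisfying assignment, together with $t_C=1$ for all $C$, is a strict equilibrium.

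Pad the network as before and apply Lemma 5.1 with $\varepsilon=\frac19$, choosing $\eta$ so that $\gamma L_f\le1+\eta B\le\theta$.

The final assertion follows from Lemma 5.1(3) on taking $\eta B\le2^{-n}$. ∎

**Theorem 5.3** (Trichotomy). *Let $g=\delta_{\{0,1\}^n}$ or $g=\lambda\|\cdot\|_0$, with $\lambda$ part of the input. Fix a rational $\theta>0$, and consider instances with $\gamma L_f=\theta$.*

1. *If $\theta<1$, a point with $\Gamma(x)\ge\theta/L_f$ can be found in polynomial time.*
2. *If $\theta=1$, such a point exists, and finding one is PLS-complete.*
3. *If $\theta>1$, deciding whether such a point exists is NP-complete.*

*Proof.* Combine Propositions 3.1 and 3.2 with Theorem 5.2, taking $\lambda=1/(2\gamma)$ for hardness. To obtain $\gamma L_f=\theta$ exactly in claim 3, append an independent coordinate $\xi$ with smooth cost $\gamma^{-1}(\frac\theta2\xi^2-u_\star\xi)$. The point $\xi=0$ is $\gamma$-critical for this coordinate, so the answer is unchanged. ∎

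Although a global cardinality constraint is not separable, it fits the same construction.

**Corollary 5.4** (Cardinality constraints). *If $g$ is the indicator of $\{x:\|x\|_0\le n/2\}$, finding a $\gamma$-critical point on instances with $\gamma L_f=1$ is PLS-complete.*

*Proof.* See Appendix A. ∎

### 5.3. Main remarks

**Remark 5.5** (Approaching the endpoint). Let $d=1$. In Theorem 4.4, replace $W$ by $W+\mu I$ with $\mu=\frac\varepsilon2\min_iD_i$. Every $\frac\varepsilon4$-equilibrium of the new network is an $\varepsilon$-equilibrium of the old one. Lemma 5.1 then produces hard instances with $1-\gamma L_f\ge\eta\mu$, a positive number of polynomial length. So, unless PLS is solvable in polynomial time, no algorithm reaches residual $\varepsilon$ in time polynomial in the input size, the initial gap, $1/\varepsilon$ and $\log\frac1{1-\gamma L_f}$. This includes ZeroFPR with any rule for the directions.

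**Remark 5.6** (The role of the jump). Suppose instead that $h+\frac\sigma2\|\cdot\|^2$ is convex with $\gamma\sigma<1$. The model defining $\varphi_\gamma$ is then strongly convex, and the decrease of $\varphi$ in one step improves to $\frac{2-\gamma L_f-\gamma\sigma}{2\gamma}\|x-\bar x\|^2$. In this case the endpoint causes no difficulty.

**Remark 5.7** (What is hard). The hardness concerns the residual at the prescribed stepsize. Approximate stationarity remains attainable by running FBS with a smaller one. In the hard binary instances every move of FBS has length at least $1$, while the decrease it produces is exponentially small.

## 6. Conclusions

For binary and $\ell_0$-regularized least squares, the value $1/L_f$ is a sharp boundary for the criticality threshold. Any fixed fraction of it can be attained in polynomial time, attaining it exactly is PLS-complete, and deciding whether a larger multiple can be attained is NP-complete. A single two-point jump of the proximal mapping is enough to cause both hardness results.

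The exact algorithm below the endpoint relies on a uniform decrease at each change of support. A cardinality constraint provides no such bound, and we leave open the complexity of its exact $\gamma$-critical points for a fixed ratio $\gamma L_f<1$.

## References

[1] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* 195, 2022.

[2] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[3] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2023.

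[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

[7] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49, 2011.

[8] P. Harsha, D. Mitropolsky and A. Rosen. Downward self-reducibility in TFNP. *ITCS*, 2023.

[9] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *J. Comput. System Sci.* 37, 1988.

[10] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19, 1990.

[11] K. Kume and I. Yamada. Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms. arXiv:2609.03950, 2026.

[12] Z. Lu. Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. *Math. Program.* 147, 2014.

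[13] J. B. Orlin, A. P. Punnen and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Comput.* 33, 2004.

[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.

[16] J. Šíma and P. Orponen. General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Comput.* 15, 2003.

[17] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

[18] A. Themelis, L. Stella and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.* 28, 2018. arXiv:1606.06256.

[19] H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.

## Appendix A. Proofs of Section 5

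*Proof of Corollary 5.4.* Membership is Proposition 3.2. For hardness, take the integer network $(W,c)$ of Theorem 4.4 and add $\frac14$ to every entry of $c$. Define $f$ from the modified network by (5.1), with

$$
d=2,\qquad u_\star=(1,1),\qquad z_0=(1,0),\qquad z_1=(0,1).
$$

Take a rational $\eta\le1/(100B^2)$, where $B$ is as in Lemma 5.1 for the modified network. Then $n=2m$, $A\succ0$ and $\gamma L_f=1$.

Let $x$ be $\gamma$-critical. The blocks of $u=x-\gamma\nabla f(x)$ are

$$
u_i=(1-\tau_i,\,1+\tau_i),\qquad\tau_i=\eta\big((W\pi(x)+c)_i+\tfrac14\big).
$$

Each entry of $x$ is either zero or the corresponding entry of $u$. Hence (5.4) holds with $3$ in place of $C_h$, and $|\tau_i|\le8\eta B<1$. Consequently $\|\pi(x)-s\|_\infty\le8\eta B$ for some $s\in\{0,\frac12,1\}^m$.

Now $(Ws+c)_i+\frac14$ belongs to $\frac14+\frac12\mathbb Z$, and it differs from $\tau_i/\eta$ by at most $8\eta B^2<\frac14$. So $\tau_i$ is nonzero and has the same sign as this number.

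Exactly $m$ entries of $u$ therefore exceed $1$, one in each block, and the others lie in $(0,1)$. The projection keeps precisely the former. Hence $s$ is binary, and $s_i=1$ if and only if $(Ws+c)_i\ge0$. Thus $s$ is a $0$-equilibrium of $(W,c)$, and it yields a locally maximal cut. ∎
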